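\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\emp}{emp}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\haar}{\mathbb{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{The Rate--Risk Function of Distributed Gaussian Process Regression at a Positive Number of Bits per Symbol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

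\begin{abstract}
Tavassolipour, Motahari and Manzuri Shalmani observed that a few bits per symbol take distributed Gaussian process (GP) regression from the accuracy of a committee machine to nearly that of the full GP. Their codes minimize the distortion of the gram matrix, which leaves the best possible prediction error undetermined. We determine this error at every positive rate, over all one-way protocols, for two machines, the linear kernel, and isotropic Gaussian inputs whose dimension is proportional to the sample size. We first show that no protocol does asymptotically better than sending the local posterior mean and a compressed posterior covariance. The optimal risk is then a minimum over spectral laws, with a constraint given by a spherical integral. In the low-noise limit we solve this problem: the optimal law has two atoms, so the best message describes a single quantized subspace of inducing inputs. Consequently, if a sender and a receiver hold $n<d$ and $n_0<d$ random equations in $d<n+n_0$ unknowns, mean squared error $\varepsilon$ costs $(\frac12+o(1))(d-n)(d-n_0)\log_2(1/\varepsilon)$ bits. We also find the exact leading constant of the risk for many senders.
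\end{abstract}

\section{Introduction}

When training data are stored on several machines, the accuracy of a learned model depends on how much the machines may transmit. For GP regression the two extremes are well known. Committee machines combine local predictions and transmit none of the inputs \cite{tresp,deisenroth}. The full GP collects all inputs in one place. In between, each coordinate of each input, called a symbol, may be allotted $R$ bits.

Tavassolipour, Motahari and Manzuri Shalmani \cite{tmm} set out to find the optimal trade-off in this range. They solved a surrogate problem, showing that reverse water-filling minimizes the distortion of inner products, and they measured the resulting prediction error experimentally. They also found that at low rates a few accurate points are more useful than many coarse ones, and suggested designing inducing points together with their quantization. Their theory does not bound the prediction error of other protocols, and it does not say whether the inputs are the right objects to compress.

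In this paper we solve the problem for the prediction error itself. We consider the linear kernel with isotropic Gaussian inputs, and let the dimension $d$ grow in proportion to the local sample size $n=\alpha d$. For one sender and one receiver, the optimal risk converges to
\[
\min\{\,r_\sigma(\nu):\ \cJ_\pi(\nu)\le \alpha R\log 2\,\}.
\]
Here $\nu$ is the spectral law of the receiver's estimate of the sender's posterior covariance, $r_\sigma(\nu)$ solves a scalar equation, and $\cJ_\pi$ is the Legendre transform of a spherical integral (Theorems~\ref{thm:lower} and~\ref{thm:upper}). The lower bound covers arbitrary functions of the inputs and targets. As the noise vanishes, the minimum is attained by a law with two atoms, whose cost we compute (Theorem~\ref{thm:two}). In this regime a form of quantized inducing points, as suggested in \cite{tmm}, is therefore optimal among all protocols.

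Earlier lower bounds for distributed estimation mostly concern budgets comparable to the number of parameters, and hold up to constant or logarithmic factors \cite{zhang,braverman,zhu}. Exact answers are known for the Gaussian CEO problem \cite{oohama}, in which the decoder knows the design. Dobriban and Sheng \cite{dobriban} computed the exact risk of optimally weighted local ridge estimators in our asymptotic regime. This is one particular scheme, of zero rate per symbol. Recent work on quantized inputs treats matrix products \cite{ordentlich} and specific one-bit regression estimators \cite{hill}.

A positive rate means messages of order $d^2$ bits. At this scale, Arjevani and Shamir \cite{arjevani} proved that one round of $d^2/128$ bits gives no more than a constant-factor gain on worst-case quadratic problems. The preprint \cite{openai} uses posterior replicas to bound, by $O(H/d+d)$, the information in a message of entropy $H$ given independent exact measurements. Its additive term has the same order as the whole effect that we compute. We know of no earlier exact risk at a positive rate per symbol.

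Several of our tools come from other areas. Conditioning on a few samples until a martingale stabilizes is the pinning argument of \cite{montanari,raghavendra}. We apply it to posterior replicas, the objects also used in \cite{openai}. The limit of spherical integrals is due to Guionnet and Zeitouni \cite{gz}, and $\cJ_\pi$ is a rate function of Belinschi, Guionnet and Huang \cite{bgh}. Quantization of a subspace by subspaces of a prescribed dimension was studied at high rate by Dai, Rider and Liu \cite{dai}, and related large deviations of Jacobi ensembles were computed in \cite{vivo}. In our problem the reproduction is an arbitrary matrix, and its subspace form has to be proved. For this we use integration-by-parts identities of the kind found in \cite{brezin}.

Section~\ref{sec:background} collects the background and Section~\ref{sec:problem} defines the problem. Section~\ref{sec:schemes} contains the lower bound, the optimal code and the low-noise solution. Section~\ref{sec:many} treats many senders, and Section~\ref{sec:examples} works out two examples.

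\section{Gaussian Processes and Spherical Integrals}\label{sec:background}

A GP with kernel $x^Tx'/d$ on $\real^d$ can be written as $f(x)=\theta^Tx/\sqrt d$ with $\theta\sim\cN(0,I)$. A dataset $D=(X,y)$ has inputs in the rows of $X$ and targets $y=X\theta/\sqrt d+\sigma\epsilon$. Here $\sigma>0$, $\epsilon\sim\cN(0,I)$, and $X,\theta,\epsilon$ are independent. Put
\[
A=\frac{X^TX}{\sigma^2d},\qquad g=\frac{X^T\epsilon}{\sigma\sqrt d}.
\]
The posterior of $\theta$ is $\cN(\mu,\Sigma)$, where $\Sigma=(I+A)^{-1}$ and $\mu=\Sigma X^Ty/(\sigma^2\sqrt d)$. Hence
\begin{equation}\label{eq:basic}
\theta-\mu=\Sigma(\theta-g),\qquad \E[gg^T\mid X]=A .
\end{equation}

We write $\emp(\cdot)$ for the empirical law of the entries of a vector or of the eigenvalues of a symmetric matrix. The quantile function of a law $\nu$ is $q_\nu$, and laws are compared by $W_1(\nu,\nu')=\int_0^1|q_\nu-q_{\nu'}|$. Logarithms are natural unless a base is shown.

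Fix a law $\pi$ on $[0,1]$ with mean $\bar s$. Let $\Lambda_d$ be diagonal, with nondecreasing entries in $\supp\pi$ and $\emp(\Lambda_d)\to\pi$. Let $U$ have the Haar law $\haar$ on the orthogonal group, and set $Z=U\Lambda_dU^T$.

\begin{fact}[{\cite{gz}; \cite[(1.2), Theorem 1.1, Section 2.3]{bgh}}]\label{fact:sph}
(a) If $w\in\real^d$ has uniformly bounded entries and $\emp(w)\to\omega$, then
\[
F_\pi(\omega)=\lim_{d\to\infty}\frac1{d^2}\log\E\exp\Big(\frac d2\sum_i w_iZ_{ii}\Big)
\]
exists and depends only on $\omega$ and $\pi$.

(b) The law $\emp(\diag Z)$ satisfies a large deviation principle with speed $d^2$ and lower semicontinuous rate function
\begin{equation}\label{eq:J}
\cJ_\pi(\nu)=\sup_\omega\Big\{\frac12\int_0^1q_\omega q_\nu-F_\pi(\omega)\Big\}.
\end{equation}
This function vanishes exactly at $\delta_{\bar s}$, and is infinite unless $\nu$ has mean $\bar s$.

(c) For compactly supported $\omega$ and Lipschitz $h$, the map $t\mapsto F_\pi((\mathrm{id}+th)_\#\omega)$ is differentiable at $0$.
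\end{fact}

Both terms in \eqref{eq:J} are $W_1$-Lipschitz in $\omega$, so compactly supported $\omega$ suffice. A formula for $F_\pi$ as a one-dimensional transport problem is given in \cite{gz}; we do not need it.

Let $Q_w$ be the law with density proportional to $\exp(\frac d2\sum_iw_iZ_{ii})$ with respect to $\haar$, and let $\E_w$ be its expectation. For $w$ as in (a), parts (a) and (c) and Chernoff's bound show that
\begin{equation}\label{eq:conc}
\frac1d\sum_i h(w_i)Z_{ii}\ \text{ converges in $Q_w$-probability to a constant depending only on }(\pi,\omega,h).
\end{equation}

Next fix $\alpha_0>0$. For $\sigma\ge0$ and a law $\nu\ne\delta_0$ on $[0,1]$, define
\begin{equation}\label{eq:r}
r_\sigma(\nu)=\inf\Big\{r>0:\ \int\frac{s\,d\nu(s)}{r+\alpha_0 sr/(\sigma^2+r)}\le1\Big\}.
\end{equation}
The integral is strictly decreasing in $r$ and jointly continuous for $r>0$. Thus $r_\sigma(\nu)$ is jointly continuous in $(\sigma,\nu)$, including at $\sigma=0$.

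\begin{fact}[Marchenko--Pastur equation, \cite{silverstein}]\label{fact:mp}
Let $\sigma>0$ and $A_0=X_0^TX_0/(\sigma^2d)$, where $X_0$ is $n_0\times d$ with independent $\cN(0,1)$ entries and $n_0/d\to\alpha_0$. If $S$ is deterministic, $aI\preceq S\preceq I$ for a fixed $a>0$, and $\emp(S)\to\nu$, then $\frac1d\E\tr(S^{-1}+A_0)^{-1}\to r_\sigma(\nu)$.
\end{fact}

By compactness, the difference between this expected trace and $r_\sigma(\emp S)$ tends to zero uniformly over such $S$.

\section{Problem Definition}\label{sec:problem}

Machines $0,1,\dots,m$ hold datasets $D_k=(X_k,y_k)$, generated from the same $\theta$ with independent inputs and noises. The symbols $A_k,g_k,\mu_k,\Sigma_k$ refer to $D_k$. Machine $0$ is the center and has $n_0$ samples. Every other machine is a sender and has $n$ samples. The entries of each $X_k$ are independent $\cN(0,1)$, and
\[
n/d\to\alpha\in(0,\infty),\qquad n_0/d\to\alpha_0\in(0,\infty).
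\]

\begin{definition}
In a protocol of rate $R$, sender $k$ transmits a measurable function $M_k$ of $D_k$ with at most $2^{Rnd}$ values. The center outputs $\hat\theta=\hat\theta(D_0,M_1,\dots,M_m)$. The optimal risk is
\[
\cE_{d,m}(R)=\inf\ \frac1d\,\E\|\theta-\hat\theta\|^2,
\]
where the infimum runs over all protocols of rate $R$.
\end{definition}

This is also the least mean squared error in predicting $f$ at a fresh standard Gaussian input. Shared randomness does not lower it, because a best realization can be fixed. Throughout, $R>0$ and
\[
\rho=\alpha R\log2 ,
\]
so a message has $(\rho+o(1))d^2$ nats. The limit of $\emp(\Sigma_1)$ is denoted by $\pi_\sigma$. It is the image of the Marchenko--Pastur limit of $\emp(X_1^TX_1/d)$ under $x\mapsto\sigma^2/(\sigma^2+x)$. We write
\[
\cK_\pi(\rho)=\{\nu:\cJ_\pi(\nu)\le\rho\},
\]
which is a compact set.

Choose a constant $L$ such that $\|A_k\|\le L$ with probability tending to one. In the proofs we condition every $X_k$ on this event. Independence, rotation invariance, the limit $\pi_\sigma$ and Fact~\ref{fact:mp} are preserved. A lower bound for the conditioned model transfers to the original one with a factor $1-o(1)$. An upper bound transfers at the cost of one bit per sender: if the event fails, the center outputs $0$.

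\section{Transmission Schemes}\label{sec:schemes}

We proceed in three steps. The first identifies what should be transmitted, the second finds its cost, and the third solves the resulting optimization at low noise.

\subsection{Reduction to Covariance Compression}

Suppose that the center knows the local means $\mu_k$ and has approximations $S_k\preceq I$ of the local covariances, with $S_0=\Sigma_0$. The committee machine formula \cite{tresp} then reads
\begin{equation}\label{eq:bcm}
\hat\theta=\Gamma^{-1}\sum_{k=0}^mS_k^{-1}\mu_k,\qquad \Gamma=\sum_{k=0}^mS_k^{-1}-mI\ \succeq I .
\end{equation}
In this subsection the independent matrices $X_k$ may have arbitrary laws with $\|A_k\|\le L$. In particular, their rows may be nonlinear features of the inputs.

\begin{lemma}\label{lem:bcm}
For $k\ge1$, let $S_k$ be computed from $X_k$ and independent randomness, and suppose $\E[\Sigma_k\mid S_k]=S_k$. Then \eqref{eq:bcm} satisfies $\E\|\theta-\hat\theta\|^2=\E\tr\Gamma^{-1}$.
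\end{lemma}

\begin{proof}
By \eqref{eq:basic}, $\Gamma(\theta-\hat\theta)=\sum_ku_k-m\theta$, where $u_k=S_k^{-1}\Sigma_k(\theta-g_k)$. Given $S_0,\dots,S_m$, we have $\E u_ku_k^T=S_k^{-1}$, $\E u_k\theta^T=I$, and $\E u_ju_k^T=I$ for $j\ne k$. The conditional second moment of $\Gamma(\theta-\hat\theta)$ is therefore $\sum_kS_k^{-1}+[m(m+1)-2m(m+1)+m^2]I=\Gamma$.
\end{proof}

The next theorem shows that the same expression bounds the risk of every protocol, once a small amount of information is added to the messages.

\begin{theorem}\label{thm:reduction}
Let $M_k$ be any function of $D_k$ for $1\le k\le m$, and let $N\ge1$ be an integer. There are variables $V_k$, generated from $D_k$ with independent randomness and containing $M_k$, such that
\begin{equation}\label{eq:extra}
I(D_k;V_k\mid M_k)\le\tfrac12Nd\log(1+L)
\end{equation}
and the following holds. If $\Gamma$ is formed from $S_k=\E[\Sigma_k\mid V_k]$, then every estimator $\hat\theta(D_0,M_1,\dots,M_m)$ satisfies
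\begin{equation}\label{eq:reduction}
\frac1d\E\|\theta-\hat\theta\|^2\ \ge\ \frac1d\E\tr\Gamma^{-1}-\frac{m(1+L)(2+\sqrt{mL})}{\sqrt N}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $k\ge1$. Given $D_k$, draw independent replicas $\theta^1,\dots,\theta^N$ from $\cN(\mu_k,\Sigma_k)$. The martingale
\[
\E[(\Sigma_k,\mu_k)\mid M_k,\theta^1,\dots,\theta^j],\qquad 0\le j\le N,
\]
has second moment at most $\E\|\Sigma_k\|_F^2+\E\|\mu_k\|^2\le\E\tr\Sigma_k+\E\|\mu_k\|^2=d$. For some $j<N$, its increment from $j$ to $j+1$ has second moment at most $d/N$. Set $V_k=(M_k,\theta^1,\dots,\theta^j)$. In terms of differential entropies, $I(D_k;V_k\mid M_k)\le j[h(\theta)-h(\theta\mid D_k)]$, which gives \eqref{eq:extra}.

Define
\[
(S_k,a_k)=\E[(\Sigma_k,\mu_k)\mid V_k],\qquad(\tilde S_k,\tilde a_k)=\E[(\Sigma_k,\mu_k)\mid V_k,\theta].
\]
The triples $(D_k,V_k,\theta)$ and $(D_k,V_k,\theta^{j+1})$ have the same law. Hence
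\begin{equation}\label{eq:pin}
\E\|\tilde S_k-S_k\|_F^2+\E\|\tilde a_k-a_k\|^2\le d/N .
\end{equation}

Put $V_0=D_0$, $V=(V_0,\dots,V_m)$ and $\Delta=\theta-\E[\theta\mid V]$. The left side of \eqref{eq:reduction} is at least $\E\|\Delta\|^2/d$, and $\E\|\Delta\|^2\le d$. Let
\[
\xi=\sum_{j=0}^mg_j-\theta,\qquad g_{-k}=\sum_{j\ne k}g_j .
\]
Given all data and replicas, $\theta$ has the pooled posterior $\cN(\mu,\Sigma)$, and $\xi=-\Sigma^{-1}(\theta-\mu)$ by \eqref{eq:basic}. For every bounded matrix $B$ determined by the data and replicas, it follows that
\begin{equation}\label{eq:score}
\E\langle\Delta,B\xi\rangle=-\E\tr B .
\end{equation}
Let $B_k=\Gamma^{-1}S_k^{-1}$, which is a function of $V$ with $\|B_k\|\le1+L$. Since $\theta-\mu_k=\Sigma_k(g_{-k}-\xi)$, equation \eqref{eq:score} gives
\begin{equation}\label{eq:key}
\E\langle\Delta,B_k(\theta-\mu_k)\rangle=\E\langle\Delta,B_k\Sigma_kg_{-k}\rangle+\E\tr(B_k\Sigma_k),\qquad 0\le k\le m.
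\end{equation}

For $k\ge1$, condition on $\theta$, $V_k$, and all pairs $(D_j,V_j)$ with $j\ne k$. This fixes $\Delta$, $B_k$ and $g_{-k}$. The pairs are independent given $\theta$, so $(\Sigma_k,\mu_k)$ may be replaced by $(\tilde S_k,\tilde a_k)$ in \eqref{eq:key} without error. Moreover, $g_{-k}$ is independent of $(\theta,V_k)$ and $\E g_{-k}g_{-k}^T\preceq mLI$. Thus $\E\|(\tilde S_k-S_k)g_{-k}\|^2\le mLd/N$. By \eqref{eq:pin} and the Cauchy--Schwarz inequality, a further replacement by $(S_k,a_k)$ causes an error $e_k$ with
\[
|e_k|\le(1+L)(2+\sqrt{mL})\,d/\sqrt N .
\]
For $k=0$ no replacement is needed, and $e_0=0$. Since $\Delta$ is orthogonal to functions of $V$, we obtain
\[
\E\langle\Delta,\Gamma^{-1}S_k^{-1}\Delta\rangle=\E\langle\Delta,\Gamma^{-1}g_{-k}\rangle+\E\tr\Gamma^{-1}+e_k .
\]
Now sum over $k$, using $\sum_kS_k^{-1}=\Gamma+mI$, $\sum_kg_{-k}=m(\xi+\theta)$ and \eqref{eq:score}. This yields
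\[
\E\|\Delta\|^2+m\E\langle\Delta,\Gamma^{-1}\Delta\rangle=m\E\langle\Delta,\Gamma^{-1}\theta\rangle+\E\tr\Gamma^{-1}+\sum_ke_k .
\]
The two terms with the factor $m$ are equal, and \eqref{eq:reduction} follows.
\end{proof}

With $N=\lceil\sqrt d\rceil$, the error in \eqref{eq:reduction} vanishes and the added information is $o(d^2)$. At a positive rate, the value of a message thus lies entirely in the conditional mean of $\Sigma_k$ that it provides.

\subsection{Compression}

We next determine which conditional means a given budget can produce. Define the compact set
\[
\cC_d(\rho)=\{\E_QZ:\ Q\text{ is a law of }U\text{ with }\KL(Q\|\haar)\le\rho d^2\}.
\]
It is invariant under orthogonal conjugation.

\begin{lemma}\label{lem:K}
Let $\rho>0$.

(a) If $S_d\in\cC_d(\rho+o(1))$, every limit point of $\emp(S_d)$ lies in $\cK_\pi(\rho)$.

(b) The laws with $\cJ_\pi<\rho$ are dense in $\cK_\pi(\rho)$. Every law in $\cK_\pi(\rho)$ is the limit of $\emp(S_d)$ for some $S_d\in\cC_d(\rho)$.

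(c) The Hausdorff distance between $\cK_\pi(\rho)$ and $\cK_{\pi'}(\rho)$ is at most $W_1(\pi,\pi')$.
\end{lemma}

\begin{proof}
(a) We may take $S_d$ diagonal and nondecreasing. Choose bounded nondecreasing $w$ with $\emp(w)\to\omega$. The Donsker--Varadhan inequality gives
\[
\frac d2\sum_iw_i(S_d)_{ii}-\log\E\exp\Big(\frac d2\sum_iw_iZ_{ii}\Big)\le(\rho+o(1))d^2 .
\]
Divide by $d^2$, pass to the limit, and take the supremum over $\omega$.

(b) By \eqref{eq:J}, $\cJ_\pi$ is convex in $q_\nu$. The quantile function $(1-t)q_\nu+t\bar s$ therefore has cost at most $(1-t)\rho$, which proves density. Now let $\cJ_\pi(\nu)<\rho$ and $\delta>0$. Consider the event that $\diag Z$ is nondecreasing and has law within $\delta$ of $\nu$. By Fact~\ref{fact:sph}(b), its probability is at least $e^{-(\cJ_\pi(\nu)+o(1))d^2}/d!$, which eventually exceeds $e^{-\rho d^2}$. Let $Q$ be $\haar$ conditioned on this event. Then $\E_QZ\in\cC_d(\rho)$. This matrix is diagonal, by invariance under sign changes of the coordinates. Its spectral law is within $\delta$ of $\nu$, by convexity of the $L^1$ distance between quantile functions. A diagonal argument completes the proof.

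(c) Use the same $Q$ for both laws. The normalized trace norm of $\E_QU(\Lambda_d-\Lambda_d')U^T$ is at most $W_1(\pi,\pi')+o(1)$. Now apply Lidskii's inequality, (a) and (b).
\end{proof}

By (b), the laws in $\cK_\pi(\rho)$ are supported in the convex hull of $\supp\pi$. Define
\begin{equation}\label{eq:main}
\cE(R)=\min\{r_\sigma(\nu):\ \nu\in\cK_{\pi_\sigma}(\rho)\}.
\end{equation}

\begin{theorem}\label{thm:lower}
For all $R,\sigma,\alpha,\alpha_0>0$, we have $\liminf_{d\to\infty}\cE_{d,1}(R)\ge\cE(R)$.
\end{theorem}

\begin{proof}
Take any protocols of rate $R$ and apply Theorem~\ref{thm:reduction} with $N=\lceil\sqrt d\rceil$. We claim that, for each sender $k$,
\begin{equation}\label{eq:near}
W_1\big(\emp(S_k),\cK_{\pi_\sigma}(\rho)\big)\to0\quad\text{in probability}.
\end{equation}
Choose $U$ uniformly among the orthonormal eigenbases of $\Sigma_k$ that order the eigenvalues increasingly. By rotation invariance $U$ has law $\haar$, and $Z=U\Lambda_dU^T$ satisfies $\E\|\Sigma_k-Z\|_F^2=o(d)$.

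Let $Q^V$ and $Q^M$ be the conditional laws of $U$ given $V_k$ and given $M_k$. Let $P$ be the probability mass function of $M_k$. Since $dQ^M/d\haar\le1/P(M_k)$,
\[
\KL(Q^V\|\haar)\le\KL(Q^V\|Q^M)+\log\frac1{P(M_k)} .
\]
The first term has mean $I(U;V_k\mid M_k)=O(d^{3/2})$, by \eqref{eq:extra} and data processing. The second exceeds $Rnd\log2+d$ with probability at most $e^{-d}$. So, with probability tending to one, $\E[Z\mid V_k]\in\cC_d(\rho+o(1))$. Also $\E\|S_k-\E[Z\mid V_k]\|_F^2=o(d)$. Lemma~\ref{lem:K}(a) and the Hoffman--Wielandt inequality prove \eqref{eq:near}.

For $m=1$ we have $\Gamma=S_1^{-1}+A_0$, where $A_0$ is independent of $S_1$. The theorem follows from \eqref{eq:reduction}, \eqref{eq:near} and Fact~\ref{fact:mp}.
\end{proof}

The bound is attained by the following code. Fix $\delta>0$ and a law $\nu$ with $\cJ_{\pi_\sigma}(\nu)<\rho'<\rho$.
\begin{enumerate}
\item[] \textbf{\emph{Codebook:}} Draw $\lceil e^{\rho'd^2}\rceil$ independent Haar matrices $O_1,O_2,\dots$.
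\item[] \textbf{\emph{Encoder:}} Find the first $i$ for which the diagonal of $O_i^T\Sigma_kO_i$ has law within $\delta$ of $\nu$, taking $i=1$ if none exists. Let $O=O_i$ and let $s$ be that diagonal. Transmit $i$, $s$ and $\mu_k$.
\item[] \textbf{\emph{Decoder:}} Apply \eqref{eq:bcm} with $S_k=O\diag(s)O^T$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
For all $R,\sigma,\alpha,\alpha_0>0$, we have $\lim_{d\to\infty}\cE_{d,1}(R)=\cE(R)$.
\end{theorem}

\begin{proof}
With probability tending to one, $W_1(\emp\Sigma_k,\emp\Lambda_d)<\delta/2$. Given such a $\Sigma_k$, each codeword succeeds with probability at least $\haar\{W_1(\emp\diag Z,\nu)<\delta/2\}\ge e^{-(\cJ_{\pi_\sigma}(\nu)+o(1))d^2}$. Hence the search succeeds with probability tending to one.

Let $Y=O^T\Sigma_kO$. For an orthogonal $H$, the map $(\Sigma_k,O_j)\mapsto(H\Sigma_kH^T,HO_j)$ preserves the joint law and $Y$, and sends $O$ to $HO$. Thus $O$ is Haar and independent of $Y$. For a diagonal sign matrix $H$, the map $O_j\mapsto O_jH$ preserves the joint law and $(i,s)$, and sends $Y$ to $HYH$. Thus $\E[Y\mid s]=\diag(s)$. Together these facts give $\E[\Sigma_k\mid S_k]=S_k$.

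By Lemma~\ref{lem:bcm} and Fact~\ref{fact:mp}, the risk is $\E r_\sigma(\emp S_1)+o(1)$. Round $s$ to precision $1/d$ within $[1/(1+L),1]$, and round $\mu_k$ to precision $1/d$ after clipping its entries to $[-d,d]$. This takes $O(d\log d)$ bits. It changes the risk by $o(1)$, since $\Gamma^{-1}$ and $S_k^{-1}$ are bounded. The code therefore has rate at most $R$ for large $d$. Finally let $\delta\to0$, and use Lemma~\ref{lem:K}(b) and Theorem~\ref{thm:lower}.
\end{proof}

Almost all the bits of this code select a basis, in which the sender then reports only means and marginal variances. As $R\to0$, the set $\cK_{\pi_\sigma}(\rho)$ shrinks to $\{\delta_{\bar s}\}$, and only the local mean is useful. At the other end, $\nu=\pi_\sigma$ gives the risk of the full GP.

\subsection{Dimension Reduction}\label{sec:dim}

Let $\alpha,\alpha_0<1$, so that neither machine can recover $\theta$ alone even without noise. As $\sigma\to0$, the law $\pi_\sigma$ tends to $\pi_0=\alpha\delta_0+(1-\alpha)\delta_1$. For $0<\kappa<1$, $u>0$ and $t\ge0$, define
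\begin{align}
\ell_\kappa(u)&=\max_{0<\eta<1}\Big\{(1-\alpha)\eta-\frac{(u\eta(1-\eta)+\eta-\kappa)^2}{4u\eta(1-\eta)}\Big\},\label{eq:ell}\\
j(\kappa,t)&=\frac12\int_0^\infty(\ell_\kappa(u)-t)_+\,du .\label{eq:j}
\end{align}

\begin{theorem}\label{thm:two}
Let $\alpha,\alpha_0\in(0,1)$ and $R>0$. The limit $\cE^\circ(R)=\lim_{\sigma\to0}\cE(R)$ exists and equals the minimum of $r_0$ on $\cK_{\pi_0}(\rho)$. This minimum is attained by a law with at most two atoms. Explicitly, $\cE^\circ(R)$ is the minimum of the larger root $r$ of
\begin{equation}\label{eq:quad}
r^2-[1-\alpha-\alpha_0(s_1+s_2)]\,r-\alpha_0(1-\alpha_0)s_1s_2=0
\end{equation}
over $0<\kappa<1$ and $0\le s_1\le s_2\le1$, subject to
\[
\kappa s_1+(1-\kappa)s_2=1-\alpha,\qquad j(\kappa,\kappa s_1)\le\rho .
\]
\end{theorem}

The proof uses three lemmas. In all of them $\pi=\pi_0$, so $Z$ is a uniformly random projection, and we drop the subscript $\pi$.

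Put $p_i=\E_wZ_{ii}$. An infinitesimal rotation in the $(i,j)$ plane moves $Z_{ii}$, $Z_{jj}$ and $Z_{ij}$ at speeds $2Z_{ij}$, $-2Z_{ij}$ and $Z_{jj}-Z_{ii}$. It preserves the Haar integral of $Z_{ij}\exp(\frac d2\sum_lw_lZ_{ll})$. Hence
\begin{equation}\label{eq:sd1}
d\,(w_i-w_j)\,\E_wZ_{ij}^2=p_i-p_j\qquad(i\ne j).
\end{equation}
The relation $Z^2=Z$, and differentiation in $w_i$, give
\begin{equation}\label{eq:sd2}
p_i(1-p_i)=\Var_wZ_{ii}+\sum_{j\ne i}\E_wZ_{ij}^2,\qquad \Var_wZ_{ii}=\frac2d\frac{\partial p_i}{\partial w_i}.
\end{equation}
For compactly supported $\omega$ and real $z\notin\supp\omega$, let $G_0(z)=\int(z-x)^{-1}d\omega(x)$. Let $G_1(z)$ be the limit in \eqref{eq:conc} for a Lipschitz $h$ equal to $(z-x)^{-1}$ on $\supp\omega$. Set
\[
\cD(z)=(1-G_0(z))^2+4G_1(z).
\]

\begin{lemma}\label{lem:disc}
We have $\cD(z)\ge0$ for all real $z\notin\supp\omega$. If $\omega$ consists of two atoms, then $\cD$ has a zero between them.
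\end{lemma}

\begin{proof}
Choose $w_2,\dots,w_d\in\supp\omega$ with empirical law tending to $\omega$, and treat $w_1$ as a variable. Let
\[
G_{0,d}=\frac1d\sum_{j\ge2}\frac1{w_1-w_j},\qquad G_{1,d}=\frac1d\sum_{j\ge2}\frac{p_j}{w_1-w_j}.
\]
By \eqref{eq:conc}, these tend to $G_0(z)$ and $G_1(z)$ whenever $w_1\to z\notin\supp\omega$. Equations \eqref{eq:sd1} and \eqref{eq:sd2} give
\begin{equation}\label{eq:disc}
(1-G_{0,d})^2+4G_{1,d}=(2p_1-1+G_{0,d})^2+\frac8d\frac{\partial p_1}{\partial w_1}.
\end{equation}
Both terms on the right are nonnegative, which proves the first claim.

As $w_1$ moves from the lower of two atoms to the upper one, $2p_1-1+G_{0,d}$ goes from $+\infty$ to $-\infty$. At its first zero $z_d$ its derivative is at most $0$. There $|G_{0,d}|\le1$, so $z_d$ stays away from both atoms. Hence $2\,\partial p_1/\partial w_1\le-G_{0,d}'(z_d)=O(1)$, and the right side of \eqref{eq:disc} is $O(1/d)$. Every limit point of $z_d$ is a zero of $\cD$.
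\end{proof}

\begin{lemma}\label{lem:cost}
For every $\nu$ and $\kappa\in(0,1)$, we have $\cJ(\nu)\ge j(\kappa,\int_0^\kappa q_\nu)$. Equality holds if $\nu=\kappa\delta_{s_1}+(1-\kappa)\delta_{s_2}$ has mean $1-\alpha$ and $s_1\le s_2$.
\end{lemma}

\begin{proof}
Let $\omega_u=\kappa\delta_{-u}+(1-\kappa)\delta_0$. Take $w_i=-u$ for $i\le\kappa d$ and $w_i=0$ otherwise, and let $\ell=\lim\frac1d\sum_{i\le\kappa d}p_i$. At $z=-(1-\eta)u$, with $b=u\eta(1-\eta)$, we have
\[
G_0(z)=\frac{\kappa-\eta}b,\qquad G_1(z)=\frac{\ell}{\eta u}-\frac{1-\alpha-\ell}{(1-\eta)u}=\frac{\ell-(1-\alpha)\eta}b .
\]
Lemma~\ref{lem:disc} says that $\ell\ge(1-\alpha)\eta-(b+\eta-\kappa)^2/(4b)$ for all $\eta$, with equality for some $\eta$. Thus $\ell=\ell_\kappa(u)$.

Integrating in $u$ gives $F(\omega_u)=-\frac12\int_0^u\ell_\kappa$. This is convex in $u$, so $\ell_\kappa$ is nonincreasing. The supremum in \eqref{eq:J} over the laws $\omega_u$ therefore equals $j(\kappa,\int_0^\kappa q_\nu)$.

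Now let $\nu$ have the stated form and let $\omega$ be arbitrary. Replace $q_\omega$ by its averages over $(0,\kappa)$ and $(\kappa,1)$. The first term in \eqref{eq:J} is unchanged. The term $F$ does not increase, since the logarithm of the integral is convex and symmetric in $w$. A translation of $\omega$ changes both terms equally. Hence the laws $\omega_u$ suffice.
\end{proof}

Choosing $\eta$ in \eqref{eq:ell} so that the square vanishes gives
\begin{equation}\label{eq:elllow}
\ell_\kappa(u)\ge\frac{\kappa(1-\alpha)}{1+u}.
\end{equation}
In particular, $\cJ(\pi_0)\ge j(\alpha,0)=\infty$.

\begin{lemma}\label{lem:atoms}
Let $c,\rho>0$ and $\varphi(s)=1/(s+c)$. The maximum $\Phi^*$ of $\int\varphi\,d\nu$ over $\cK(\rho)$ is attained by a law with at most two atoms.
\end{lemma}

\begin{proof}
Let $S=\diag(s_1,\dots,s_d)$ maximize $\tr\varphi(S)$ over $\cC_d(\rho)$. By Lemma~\ref{lem:K}, along a subsequence $\nu_d=\emp(S)$ tends to a maximizer $\nu\in\cK(\rho)$. We show that $\nu$ has at most two support points.

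\emph{Step 1: first-order condition.} All matrices in $\cC_d(\rho)$ have the same trace, and not all are scalar. By strict convexity of $\varphi$, the maximizer $S$ is not scalar. Since $\tr\varphi$ is convex, $S$ also maximizes its own linearization $S'\mapsto-\tr((S+cI)^{-2}S')$ over $\cC_d(\rho)$.

Put $w_i=-\beta_d/(s_i+c)^2$, and choose $\beta_d>0$ so that $\KL(Q_w\|\haar)=\rho d^2$. Such a value exists: the divergence is continuous in $\beta_d$ and tends to infinity, because the maximizers of a nonconstant linear function of $Z$ form a null set. If $Q$ is an admissible law with $\E_QZ=S$, then
\[
\KL(Q\|Q_w)\le\frac d2\sum_iw_i(p_i-s_i)\le0 .
\]
Hence $Q=Q_w$ and $p_i=s_i$. Jensen's inequality gives $\rho d^2\le\frac d2\sum_iw_i(s_i-\E Z_{ii})\le\beta_dd^2/(2c^2)$, so $\beta_d\ge2\rho c^2$.

\emph{Step 2: second-order condition.} Define
\[
v_\beta(s,s')=\frac{(s+c)^2(s'+c)^2}{\beta\,(s+s'+2c)} .
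\]
We claim that, for $i\ne j$,
\begin{equation}\label{eq:off}
d\,\E_wZ_{ij}^2\le v_{\beta_d}(s_i,s_j),\quad\text{with equality if }s_i\ne s_j .
\end{equation}
The equality is \eqref{eq:sd1}. Suppose $s_i=s_j$. Consider the exponential family with densities proportional to $\exp(\frac d2\tr WZ)$, for symmetric $W$. Its covariance operator is positive definite on traceless symmetric matrices. Near $S$ it is therefore smoothly parametrized by its mean $S'$, which has fixed trace. The divergence $K(S')$ from $\haar$ has gradient $\frac d2W$, and its Hessian is the inverse of the covariance operator.

Now $S$ is a local maximum of $\tr\varphi$ on the smooth hypersurface $K=\rho d^2$, with Lagrangian $\frac12\beta_dd\tr\varphi-K$. The direction $Y=e_ie_j^T+e_je_i^T$ is tangent to this hypersurface. By invariance under sign changes, $Y$ is an eigenvector of the covariance operator with eigenvalue $2\E_wZ_{ij}^2$. The second derivative of the Lagrangian along $Y$ is nonpositive, so
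\[
\frac{2\beta_dd}{(s_i+c)^3}-\frac1{\E_wZ_{ij}^2}\le0 .
\]
This proves \eqref{eq:off}.

\emph{Step 3: $\beta_d$ is bounded.} Otherwise, along a subsequence, \eqref{eq:off} gives $\E_w\sum_iZ_{ii}(1-Z_{ii})=\sum_{i\ne j}\E_wZ_{ij}^2=o(d)$. Then $\emp(\diag Z)\to\pi_0$ in $Q_w$-probability. Every event $B$ satisfies $Q_w(B)\log(1/\haar(B))\le\rho d^2+\log2$. Fact~\ref{fact:sph}(b) would then give $\cJ(\pi_0)\le\rho$, which is false. We may thus assume $\beta_d\to\beta\in(0,\infty)$.

\emph{Step 4: the diagonal concentrates.} By \eqref{eq:conc} with $h(x)=x$, we have $d^{-2}\log(dQ_w/d\haar)\to\rho$ in $Q_w$-probability. For $\varepsilon>0$, the laws $\nu'$ with $\int\varphi\,d\nu'\ge\Phi^*+\varepsilon$ form a compact set on which $\inf\cJ>\rho$. By the large deviation upper bound, $\emp(\diag Z)$ lies in this set with $Q_w$-probability tending to zero. Therefore
\[
\limsup\frac1d\sum_i\E_w\varphi(Z_{ii})\le\Phi^*=\lim\frac1d\sum_i\varphi(\E_wZ_{ii}).
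\]
Since $\varphi$ is strongly convex on $[0,1]$, it follows that $\frac1d\sum_i\Var_wZ_{ii}\to0$.

\emph{Step 5: a convex function controls the support.} Let
\[
\Theta(s)=\int v_\beta(s,s')\,d\nu(s')-s(1-s),\qquad0\le s\le1,
\]
and define $\Theta_d$ in the same way from $\beta_d$ and $\nu_d$. The map $x\mapsto x^2/(x+x')$ is convex for $x,x'>0$, so $\Theta$ is strictly convex. By \eqref{eq:sd2} and \eqref{eq:off},
\[
-\Var_wZ_{ii}\le\Theta_d(s_i)\le v_{\beta_d}(s_i,s_i)\,\nu_d(\{s_i\}).
\]
For $s\in\supp\nu$, Step 4 provides indices with $s_i\to s$ and $\Var_wZ_{ii}\to0$. In the limit,
\begin{equation}\label{eq:theta}
0\le\Theta(s)\le v_\beta(s,s)\,\nu(\{s\})\qquad(s\in\supp\nu).
\end{equation}
Thus every support point with $\Theta>0$ is an atom. It is also isolated, because nearby support points have masses bounded below. Since $\Theta$ has at most two zeros, $\nu$ is purely atomic.

Next let $a<b$ be atoms with no support point between them. Write $w(s)=-\beta/(s+c)^2$ and $\omega=w_\#\nu$. Since $v_\beta(s,s')=(s-s')/(w(s)-w(s'))$, for $a<s<b$ we have
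\[
\Theta(s)=s^2-\big(1-G_0(w(s))\big)s-G_1(w(s)).
\]
On $(a,b)$, the function $G_0(w(s))$ goes from $+\infty$ to $-\infty$. So some $s\in(a,b)$ satisfies $2s=1-G_0(w(s))$. At that point Lemma~\ref{lem:disc} gives
\begin{equation}\label{eq:gap}
\Theta(s)=-\tfrac14\cD(w(s))\le0 .
\end{equation}

Finally, suppose that $\nu$ has three atoms $b_1<b_2<b_3$. We know that $\Theta(b_2)\ge0$. By strict convexity, $\Theta>0$ on $(b_2,1]$ or on $[0,b_2)$. Consider the first case; the other is symmetric. All support points above $b_2$ are isolated atoms. Hence $b_3$ has a preceding support point $a\ge b_2$, which is an atom. Then \eqref{eq:gap} on $(a,b_3)$ contradicts $\Theta>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Lemma~\ref{lem:K}(c) and the continuity of $r_\sigma(\nu)$ show that $\cE(R)$ converges to $\cE^\circ(R)=\min_{\cK(\rho)}r_0$. Let $r>\cE^\circ(R)$ and $c=r/\alpha_0$. By \eqref{eq:r}, the inequality $r_0(\nu)\le r$ is equivalent to
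\[
c\int\frac{d\nu(s)}{s+c}\ge1-\alpha_0 .
\]
Some law in $\cK(\rho)$ satisfies it, so by Lemma~\ref{lem:atoms} one with at most two atoms does. Such laws form a compact set, and we may let $r\downarrow\cE^\circ(R)$. Their cost is given by Lemma~\ref{lem:cost}. For two atoms, clearing denominators in \eqref{eq:r} yields \eqref{eq:quad}.
\end{proof}

For a law with two atoms, the sender adds to the precision of the center the matrix
\[
S_1^{-1}-I=(s_2^{-1}-1)I+(s_1^{-1}-s_2^{-1})\Pi ,
\]
where $\Pi$ is a projection of rank $\kappa d$ taken from the codebook. The first term is that of an ordinary committee machine. The second is the precision contributed by $\kappa d$ orthonormal inducing inputs with a common noise level. Dimension reduction, optimized jointly with quantization, is thus optimal at every rate, and nothing is gained by using several levels of accuracy.

\section{Distributed Learning with Many Senders}\label{sec:many}

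We now turn to the single-center model of \cite{tmm} with many senders, at a fixed noise level $\sigma>0$. Define
\[
\lambda(R)=\max_{\nu\in\cK_{\pi_\sigma}(\rho)}\int\Big(\frac1s-1\Big)d\nu(s).
\]
It is positive, as the choice $\nu=\delta_{\bar s}$ shows.

\begin{theorem}\label{thm:many}
Both $\liminf_{d}\cE_{d,m}(R)$ and $\limsup_{d}\cE_{d,m}(R)$ equal
\[
\frac1{m\lambda(R)}+O(m^{-2})\qquad(m\to\infty),
\]
where the implied constant depends only on $\alpha,\alpha_0,\sigma$ and $R$.
\end{theorem}

\begin{proof}
The proof of \eqref{eq:near} applies to every sender. Since $\frac1d\tr\Gamma^{-1}\ge d/\tr\Gamma$, Theorem~\ref{thm:reduction} gives
\[
\liminf_d\cE_{d,m}(R)\ge\frac1{1+\alpha_0/\sigma^2+m\lambda(R)} .
\]

For the upper bound, use the code of Theorem~\ref{thm:upper} with independent codebooks. By Lemma~\ref{lem:bcm} its risk is $\frac1d\E\tr\Gamma^{-1}+o(1)$. Rotation invariance gives $\E\Gamma=\gamma I$ for a scalar $\gamma$. For each $m$, we can choose $\nu$ and $\delta$ so that $\gamma=m\lambda(R)+O(1)$ for large $d$.

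The matrix $\Gamma-\gamma I$ is a sum of $m+1$ independent centered matrices of norm at most $L$. The expected normalized traces of its second and fourth powers are therefore at most $(m+1)L^2$ and $3(m+1)^2L^4$. For $x\ge1$, considering $x\ge\gamma/2$ and $x<\gamma/2$ separately,
\[
\frac1x-\frac1\gamma+\frac{x-\gamma}{\gamma^2}=\frac{(x-\gamma)^2}{\gamma^2x}\le\frac{2(x-\gamma)^2}{\gamma^3}+\frac{4(x-\gamma)^4}{\gamma^4}.
\]
Averaging over the eigenvalues of $\Gamma$ gives $\frac1d\E\tr\Gamma^{-1}\le1/\gamma+O(m^{-2})$.
\end{proof}

The same computation with $S_k=\Sigma_k$ gives the risk $\sigma^2/(m\alpha)+O(m^{-2})$ for the full GP. Hence $\sigma^2\lambda(R)/\alpha$ is the fraction of the sample size that $R$ bits per symbol can preserve in a large network.

\section{Examples}\label{sec:examples}

Both examples concern the low-noise limit, taken after $d\to\infty$.

First let $\alpha=\alpha_0=\frac12$. The full GP has risk $0$, while $\cE^\circ(R)\to\frac14$ as $R\to0$. For $\kappa=\frac12$, the expression maximized in \eqref{eq:ell} equals $\frac1{4u}-(b-\frac12)^2/(4b)$, where $b=u\eta(1-\eta)\le u/4$. Thus
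\[
\ell_{1/2}(u)=\begin{cases}\frac14-\frac u{16},&u\le2,\\[2pt]\frac1{4u},&u\ge2,\end{cases}
\qquad j(\tfrac12,t)=\frac1{16}+\frac18\log\frac1{8t}\quad(t\le\tfrac18).
\]
For $R\ge1/(8\log2)$, this choice of $\kappa$ in Theorem~\ref{thm:two} gives
\[
\cE^\circ(R)\le\tfrac12\sqrt{s_1(1-s_1)},\qquad s_1=\tfrac14\sqrt e\;2^{-4R}.
\]
One bit per symbol therefore lowers the risk from $0.25$ to less than $0.08$.

In the second example, the two machines together have more equations than unknowns.

\begin{corollary}\label{cor:linear}
Let $\alpha,\alpha_0<1<\alpha+\alpha_0$. Then $\cE^\circ(R)>0$ for every $R$, and
\[
\lim_{R\to\infty}\frac{\alpha R}{\log_2(1/\cE^\circ(R))}=\frac{(1-\alpha)(1-\alpha_0)}2 .
\]
\end{corollary}

\begin{proof}
Fix $\kappa<\alpha$. Let $\eta$ attain the maximum in \eqref{eq:ell}, and put $b=u\eta(1-\eta)$. Since $\ell_\kappa\ge0$,
\[
4b(\eta-\kappa)\le(b+\eta-\kappa)^2\le4b(1-\alpha)\eta .
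\]
Thus $\eta\le\kappa/\alpha<1$ and $b$ is bounded. As $u\to\infty$, it follows that $\eta\to0$, then $b\to\kappa$, and then $u\eta\to\kappa$. With \eqref{eq:elllow}, this gives $u\ell_\kappa(u)\to\kappa(1-\alpha)$. Hence
\begin{equation}\label{eq:jasym}
j(\kappa,t)=\big(\tfrac12\kappa(1-\alpha)+o(1)\big)\log(1/t)\qquad(t\to0).
\end{equation}

For achievability, take $1-\alpha_0<\kappa<\alpha$ and the two-atom law with $\kappa s_1=t$. At $\sigma=0$ the integral in \eqref{eq:r} is at most $t/r+(1-\kappa)/\alpha_0$, so $r_0(\nu)=O(t)$. Apply \eqref{eq:jasym} and let $\kappa\downarrow1-\alpha_0$.

For the converse, suppose $r_0(\nu)\le\varepsilon$. Markov's inequality in \eqref{eq:r} gives $\nu\{s>C\varepsilon\}\le\alpha_0+1/C$. For large $C$ and $\kappa=1-\alpha_0-1/C$, we get $\int_0^\kappa q_\nu\le C\varepsilon$. Lemma~\ref{lem:cost} then gives $\cJ(\nu)\ge j(\kappa,C\varepsilon)$. Apply \eqref{eq:jasym} and let $C\to\infty$.
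\end{proof}

In terms of message length, risk $\varepsilon$ costs $(\frac12+o(1))(d-n)(d-n_0)\log_2(1/\varepsilon)$ bits, with the limits taken in the order $d\to\infty$, $\sigma\to0$, $\varepsilon\to0$. This is attained with about $d-n_0$ inducing inputs, fewer than the $n$ samples that the sender holds. For $\alpha=\alpha_0=\frac23$, the optimal risk decays as $2^{-(12+o(1))R}$, whereas the inner-product distortion of reverse water-filling decays as $2^{-2R}$.

\section{Conclusion}

We have determined the best prediction error of two-machine GP regression at every positive number of bits per symbol, for the linear kernel and isotropic Gaussian inputs in proportional dimension. The object to compress is the local posterior covariance, and its cost is the large deviation rate of the diagonal of a randomly rotated matrix. At low noise the optimal description is one quantized subspace, and the trade-off reduces to an explicit scalar optimization.

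Some questions remain open. Theorem~\ref{thm:reduction} holds for arbitrary bounded designs and any number of senders, but we have evaluated the resulting matrix problem only for isotropic inputs, with one sender or asymptotically many. Our protocols are one-way, and our codebooks have exponential size. It would be useful to know how closely an efficient subspace quantizer can approach the curve of Theorem~\ref{thm:two}.

\end{document}
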